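\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Se}{\mathcal S}
\newcommand{\Lo}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\Iso}{\operatorname{Iso}}

\title[From Linear to Nonlinear Anomaly Detection]{From Linear to Nonlinear Anomaly Detection:\\ Isoperimetric Bounds on the Filter Order\\ in Generic Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear residual generator can detect data injection attacks with far fewer states than the system it monitors. We study how much of this advantage survives in a nonlinear power network. The model is the discrete-time swing equation near an operating point, on any connected graph with $n$ buses, $p$ angle sensors and $m\ge1$ unknown loads. Its parameters and its smooth droop curves are generic. Filters are smooth, time-invariant and exactly decoupled from the loads. For the linearized network with $p>m$, order $2n/(p-m)$ suffices on every graph. For the nonlinear network, we prove that the least order exceeds the size of the smallest load-free region that has more sensors in or next to it than it has boundary buses. Conversely, the least order is at most $6+4/\varepsilon$ times the size of the smallest such region in which the ratio of sensors to boundary buses exceeds $1+\varepsilon$. Planar networks of bounded degree with $m\le p/4$ therefore admit filters of order $O((n/p)^2)$, and the exponent is sharp. Some networks of bounded degree need order above $n/2$ although their linearizations need only bounded order. Some trees need order $\Theta(n^2)$, far more than the plant itself. The lower bounds follow from an internal model principle for general plants with generic scalar nonlinearities.
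\end{abstract}

\maketitle

\section{Introduction}

Control centers protect their measurements by consistency tests. A static test examines one snapshot, and a coordinated attack can pass it~\cite{LNR}. A dynamic test compares the present data with the past, and can expose attacks that the static test misses~\cite{PDB}. Its cost is memory, measured by the order of the diagnosis filter.

\paragraph*{\bf Literature on low-order detection}
For linear systems this cost is well understood. Residual generators correspond to parity relations~\cite{CW}, and their least order is read from a minimal polynomial basis~\cite{FN}. Pan, Palensky and Mohajerin Esfahani~\cite{PPM} use such filters against multivariate attacks on power systems, with order $3$ for a model of order $19$. They identify the low order as an advantage over observers in large networks, and leave nonlinear systems and time-varying attacks for future research. Since power networks are nonlinear, their work raises the following question:
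\begin{center}
\emph{How many states does a filter need to tell an attack from a load change\\ in a nonlinear network?}
\end{center}

\paragraph*{\bf Related work}
Nonlinear residual generators have been constructed by geometric methods~\cite{DI}, realization theory~\cite{FA} and algebraic methods~\cite{KK}. Conditions for a filter of prescribed order with linear error dynamics are given in~\cite{VK}. In~\cite{ML}, exact decoupling is relaxed and a linear filter is trained to attenuate the nonlinear terms. Closest to our upper bound is structural analysis, which builds residual generators from overdetermined subsets of the model equations~\cite{KAN,PLJ}. These works treat particular filter architectures or the existence problem. We know of no earlier bounds that determine the growth of the least order over all smooth residual generators for a nonlinear network.

Such a bound has to overcome two difficulties. A detector may test any consequence of the model, so there is no prescribed signal that it must estimate. It may also encode its memory by arbitrary smooth functions tailored to the plant. Our answer is an internal model principle, in the spirit of those of output regulation~\cite{FW,NW}. Its proof is related to work on Hilbert's thirteenth problem, namely Ostrowski's use of differential transcendence~\cite{Os} and the linear superpositions of Vitushkin and Henkin~\cite{VH}. Hilbert's count of Taylor coefficients does not apply here, because the nonlinearities of the plant have one argument and those of the filter have many.

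\paragraph*{\bf Our contributions}
All results are local, in discrete time, and concern smooth time-invariant filters. The network results assume generic linear parameters, and the lower bounds also assume generic nonlinearities.
\begin{itemize}
\item[(i)] For a general plant, we show that the state and input of an exactly decoupled filter determine, up to a time shift, the argument of every nonlinearity that the filter monitors. Determination is meant in the sense of gradients (Theorem~\ref{thm:imp}).
\item[(ii)] For swing equations on any connected graph, we bound the least order from below and above by an isoperimetric function of the graph and the placement of sensors and loads (Theorem~\ref{thm:iso}). The two bounds use this function at the arguments $0$ and $\varepsilon$, and their constants do not depend on the network.
\item[(iii)] For planar networks of bounded degree with at least four sensors per unknown load, we show that an order quadratic in the number of buses per sensor suffices. A bank of such filters is sensitive to every time-varying multivariate attack that spares a suitable set of trusted sensors (Corollary~\ref{cor:planar}). The quadratic rate is sharp, and the bound fails without planarity (Corollary~\ref{cor:lower}).
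\item[(iv)] Among networks with $n$ buses that admit a residual generator, we show that the worst-case least order is $\Theta(n^2)$, and that trees attain it (Theorem~\ref{thm:tree}). A detector can thus need many more states than a full copy of the plant.
\end{itemize}

Section~\ref{sec:prob} states the problem and Section~\ref{sec:model} describes the network. The main theorems are in Section~\ref{sec:main}, and Section~\ref{sec:classes} applies them to classes of networks. The longer proofs are in the appendix.

\paragraph*{\bf Notation}
Smooth means $C^\infty$ near the origin, and $q$ is the forward time shift. In a graph, $i\sim j$ denotes adjacency, $N[U]$ is the set $U$ together with its neighbors, and $\partial U=N[U]\setminus U$. The submatrix of $H$ with rows $U$ and columns $J$ is $H_{U,J}$.

\section{Problem Statement}\label{sec:prob}

\subsection{System and filter modeling}
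Consider the plant
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
X[k+1]&=\Psi(X[k],d[k])+\sum_{i=1}^{n_\phi}\beta_i\,\phi_i(u_i[k]),\qquad u_i[k]=c_i^\top X[k],\\
Y[k]&=CX[k]+f[k].
\end{aligned}\right.
\end{equation}
Here $d$ is an unknown disturbance, $f$ is the attack, and $\beta_i,c_i$ are constant vectors. The map $\Psi$ is smooth with $\Psi(0,0)=0$. The scalar functions $\phi_i$ are smooth with $\phi_i(0)=\phi_i'(0)=0$. A \emph{filter of order $n_z$} is a system
\begin{equation}\label{eq:filter}
z[k+1]=g(z[k],Y[k]),\qquad r[k]=\rho(z[k],Y[k]),\qquad z[0]=0\in\R^{n_z},
\end{equation}
where $g$ and $\rho$ are smooth and vanish at the origin. The residual $r$ is scalar. Lower bounds pass to vector residuals by taking a component.

\begin{Def}[Residual generator]\label{def:rg}
The filter is \emph{decoupled} if, for $X[0]=0$ and $f=0$, each $r[k]$ vanishes for all sufficiently small $d[0],\dots,d[k-1]$. It is \emph{nontrivial} if some $r[k]$, as a function of free inputs $Y[0],\dots,Y[k]$, has a nonzero Taylor series at the origin. A \emph{residual generator} is a decoupled nontrivial filter. It is \emph{regular} if its linearization is asymptotically stable and has a nonzero transfer function $R(q)$ from $Y$ to $r$.
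\end{Def}

For an analytic filter, nontriviality only says that some small input produces a residual. Our lower bounds need no more than this, so they apply whichever attacks are to be detected. Our constructions are regular. A regular generator detects every sufficiently small nonzero constant bias on a sensor $a$ with $R_a(q)\ne0$, under small disturbances.

\subsection{Challenge: generic nonlinearities}
Special functions satisfy identities that a filter might exploit. The next assumption excludes them.

\begin{As}[Generic nonlinearities]\label{as:phi}
Let $\mathbb F_0$ be the field generated by the entries of $C,\beta_i,c_i$ and the Taylor coefficients of $\Psi$. The Taylor coefficients of degree at least two of $\phi_1,\dots,\phi_{n_\phi}$ are algebraically independent over $\mathbb F_0$.
\end{As}

Since $\mathbb F_0$ is countable, this holds with probability one when the coefficients are drawn independently from distributions without atoms. The functions $\phi_i$ may be analytic and arbitrarily small. Corollary~\ref{cor:jet} gives a version of the lower bounds that involves only finitely many coefficients.

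\section{Power Network Modeling}\label{sec:model}

Let $\B$ be the set of $n$ buses of a connected graph. Unknown loads act on a set $\Lo\subseteq\B$ of $m\ge1$ buses. Angles are measured on a set $\Se\subseteq\B$ of $p\ge1$ buses, so that $Y=(\theta_a)_{a\in\Se}+f$. The two sets may overlap. With the sampling period as the time unit, the Euler discretization of the swing equations is $\theta_i[k+1]=\theta_i[k]+\omega_i[k]$ and
\begin{equation}\label{eq:swing}
M_i\big(\omega_i[k+1]-\omega_i[k]\big)+D_i\omega_i[k]+\phi_i(\omega_i[k])+\sum_{j\sim i}P_{ij}\big(\theta_i[k]-\theta_j[k]\big)=d_i[k],
\end{equation}
where $d_i=0$ for $i\notin\Lo$. All variables are deviations from an operating point. The function $D_i\omega+\phi_i(\omega)$ is the damping and droop curve of bus $i$. The line flows are smooth, with $P_{ij}(0)=0$ and $P_{ij}'(0)=P_{ji}'(0)=b_{ij}$. This includes the usual lossless sinusoidal flows. The model has the form~\eqref{eq:plant} with $X=(\theta,\omega)\in\R^{2n}$ and $u_i=\omega_i$.

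We write $E_i[k]$ for the left side of~\eqref{eq:swing}, regarded as a function of the angles. It involves $\theta_i[k],\theta_i[k+1],\theta_i[k+2]$ and the samples $\theta_j[k]$ with $j\sim i$. The linearized model is $H(q)\theta=d$, where
\[
H(q)=\operatorname{diag}\big(M_i(q-1)^2+D_i(q-1)\big)+\Lambda
\]
and $\Lambda$ is the Laplacian with weights $b_{ij}$.

\begin{As}[Generic parameters]\label{as:par}
The numbers $M_i$, $D_i$ and $b_{ij}$, with one $b_{ij}$ for each line, are algebraically independent over $\mathbb Q$.
\end{As}

This excludes a set of parameters of measure zero. Our benchmark is the classical parity count~\cite{CW}, in which the graph plays no role.

\begin{Lem}[Linear benchmark]\label{lem:lin}
If $p>m$, the linearized network has a regular linear residual generator of order at most $2n/(p-m)$.
\end{Lem}
\begin{proof}
Let $T=\lfloor 2n/(p-m)\rfloor$. The $p(T+1)$ entries of $Y[k],\dots,Y[k+T]$ are linear in $2n+mT<p(T+1)$ states and loads, so they satisfy a nonzero linear relation. The corresponding scalar finite impulse response filter has a realization of order $T$.
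\end{proof}

\begin{Def}[Isoperimetric function]
For $\varepsilon\ge0$, and with $\min\emptyset=\infty$, let
\[
\Iso(\varepsilon)=\min\big\{|U|:\ U\subseteq\B\setminus\Lo,\quad |\Se\cap N[U]|>(1+\varepsilon)\,|\partial U|\big\}.
\]
\end{Def}

We call $U$ \emph{overdetermined} if $|\Se\cap N[U]|>|\partial U|$. The identity
\begin{equation}\label{eq:surplus}
|\Se\cap N[U]|-|\partial U|=|U|-|N[U]\setminus\Se|
\end{equation}
shows that the equations of such a region outnumber its unmeasured angles, as in structural analysis~\cite{KAN}.

\section{Least Order of Nonlinear Detection}\label{sec:main}

\subsection{Preliminaries: formal trajectories}
Let $\mathcal R$ be the ring of all formal sums of monomials in the variables $d_j[t]$, $t\in\mathbb Z$, with real coefficients. Restricting to finitely many variables shows that it is an integral domain. Let $\K$ be its field of fractions.

Start the plant and the filter from rest at time $-N$, with $f=0$. The Taylor series of a signal for different $N$ agree when the additional variables are set to zero. Hence they define an element of $\mathcal R$, the formal Volterra series of the signal. In the lower bounds, $X[t]$, $z[t]$ and the other signals denote these series. They have no constant term and involve only disturbances before time $t$. Shifting $t$ amounts to shifting the variables. We put $w[t]=(z[t],Y[t])$, so a decoupled filter satisfies $\rho(w[t])=0$.

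Only the Taylor series of $g$ and $\rho$ enter these definitions. We therefore also allow \emph{formal filters}, in which $g$ and $\rho$ are formal power series, and call them decoupled if $\rho(w[0])=0$.

A \emph{variation} is a finite sum $V=\sum\dot d_j[t]\,\partial/\partial d_j[t]$ with coefficients in $\K$. The gradient $\nabla a$ of $a\in\K$ is the linear functional $V\mapsto Va$. Define
\[
\W[t]=\operatorname{span}_{\K}\{\text{gradients of the entries of }w[t]\}.
\]
By linear algebra, $\nabla a\in\W[t]$ if and only if every variation with $Vw[t]=0$ has $Va=0$. This is the differential form of the statement that $a$ is a function of what the filter holds at time $t$.

\subsection{An internal model principle}
Add a fictitious input $v_i[t]$ to $\phi_i(u_i[t])$ in~\eqref{eq:plant}, and let $\lambda_i[t]\in\mathcal R$ be the derivative $\partial r[0]/\partial v_i[t]$ at $v=0$.

\begin{Def}[Monitored nonlinearity]
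The filter \emph{monitors} $\phi_i$ if $\lambda_i[t]\neq0$ for some $t$.
\end{Def}

In words, an additive fault in that nonlinearity would reach the residual.

\begin{Thm}[Internal model principle]\label{thm:imp}
Let the plant~\eqref{eq:plant} satisfy Assumption~\ref{as:phi}. If a decoupled filter, smooth or formal, monitors $\phi_i$, then there is $\tau_i\in\mathbb Z$ such that
\[
\nabla u_i[t-\tau_i]\in\W[t]\qquad\text{for all }t\in\mathbb Z.
\]
\end{Thm}
\begin{proof}
See Appendix~\ref{app:imp}.
\end{proof}

No condition is placed on $\Psi$, on the sensors or on the architecture of the filter. A linear parity relation can combine many model equations without computing any of their internal variables. By Theorem~\ref{thm:imp}, this saving is lost for the argument of each generic nonlinearity in those equations.

\subsection{Isoperimetric bounds}
The next theorem is our main result.

\begin{Thm}[Isoperimetric bounds on the filter order]\label{thm:iso}
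Let the network~\eqref{eq:swing} satisfy Assumption~\ref{as:par}.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:phi}, every residual generator has order at least $\Iso(0)+1$. In particular, none exists if $\Iso(0)=\infty$.
\item[(ii)] For arbitrary smooth $\phi_i$ as in~\eqref{eq:plant} and every $\varepsilon>0$ with $\Iso(\varepsilon)<\infty$, there is a regular residual generator of order at most $(6+4/\varepsilon)\Iso(\varepsilon)$.
\end{itemize}
\end{Thm}
\begin{proof}
See Appendices~\ref{app:rank}--\ref{app:upper}.
\end{proof}

Under both assumptions, the least order $n_z^\star$ of a residual generator thus satisfies
\[
\Iso(0)<n_z^\star\le10\,\Iso(1)
\]
whenever $\Iso(0)$ is finite.

\begin{Rem}[Existence and worst case]\label{rem:worst}
Since $|\partial U|<n$, we have $\Iso(1/n)=\Iso(0)$. Under both assumptions, a residual generator therefore exists if and only if $\Iso(0)<\infty$, and then $n_z^\star\le(4n+6)n$. The choice $U=\B\setminus\Lo$ shows that $\Iso(0)\le n$ if $m<p$, and that $\Iso(1)\le n$ if $m\le p/4$.
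\end{Rem}

\section{Results for Classes of Networks}\label{sec:classes}

\subsection{Planar networks}
In a planar network the order can be bounded in terms of the degree and the sensor density, whatever the size of the network.

\begin{Cor}[Planar networks and time-varying attacks]\label{cor:planar}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{as:par} hold, let the graph be planar with maximum degree $\Delta$, and let $m\le p/4$.
\begin{itemize}
\item[(i)] There is a regular residual generator of order at most $c(\Delta n/p)^2$.
\item[(ii)] For every integer $p'$ with $4m\le p'<p$, there are a set $\Se'\subset\Se$ of $p'$ sensors and a bank of $p-p'$ regular residual generators, each of order at most $c(\Delta n/p')^2$, whose linearized transfer matrix from $(f_a)_{a\in\Se\setminus\Se'}$ to the residuals is nonsingular.
\end{itemize}
\end{Cor}
\begin{proof}
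By~\cite{LT}, there is $c_0\ge1$ such that, for every $s\ge1$, deleting a set $Z$ of at most $c_0n/\sqrt s$ buses leaves components of size at most $s$. Take $s=(13c_0\Delta n/p)^2$. For a component $\Gamma$, the set $U=\Gamma\setminus\Lo$ satisfies
\[
|\Se\cap N[U]|-2|\partial U|\ \ge\ |\Se\cap\Gamma|-3|\Lo\cap\Gamma|-2|\partial\Gamma|.
\]
The right sides sum to at least $p-|Z|-3m-2\Delta|Z|\ge p/4-3\Delta|Z|>0$. Hence $\Iso(1)\le s$, and Theorem~\ref{thm:iso}(ii) gives (i).

For (ii), take the generator from (i), choose a sensor $a$ with $R_a(q)\ne0$, and remove $a$ from $\Se$. Repeat until $p'$ sensors remain. The transfer matrix from the removed sensors is triangular with nonzero diagonal.
\end{proof}

Thus every nonzero attack signal that spares $\Se'$ changes some residual to first order, however it varies in time.

\subsection{Grids, expanders and complete graphs}

\begin{Cor}[Networks that need a large order]\label{cor:lower}
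Let Assumptions~\ref{as:phi} and~\ref{as:par} hold.
\begin{itemize}
\item[(i)] Tile a square grid by square blocks of $\nu=n/p\ge9$ buses, with one sensor in the interior of each block. Then $n_z^\star>\min\{n/2,\ (\nu-1)^2/64\}$.
\item[(ii)] There are arbitrarily large graphs of bounded degree, with sensor sets for which $n/p$ is bounded, such that $n_z^\star>n/2$ for every $\Lo$.
\item[(iii)] On a complete graph, $n_z^\star\ge n-p+2$.
\end{itemize}
\end{Cor}
\begin{proof}
Suppose that there are disjoint cells $\Gamma_a\supseteq N[a]$, $a\in\Se$, each inducing a $2$-connected graph on $\nu$ buses. If $a\in N[U]$, then $\Gamma_a$ meets $U$. If moreover $|\Gamma_a\cap\partial U|\le1$, then $\Gamma_a\setminus\partial U$ is connected, so it lies in $U$. Hence $|\Se\cap N[U]|\le|\partial U|/2+|U|/(\nu-1)$, and every overdetermined $U$ satisfies
\begin{equation}\label{eq:cell}
|\partial U|<2|U|/(\nu-1).
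\end{equation}

(i) A set of $|U|\le n/2$ grid buses has at least $\min\{2\sqrt{|U|},\sqrt n\}$ boundary edges~\cite{BL}. Thus $|\partial U|\ge\sqrt{|U|}/4$, and~\eqref{eq:cell} gives $|U|>(\nu-1)^2/64$.

(ii) There are constants $\Delta\ge3$ and $\eta>0$ and arbitrarily large graphs of degree at most $\Delta$ in which $|\partial U|\ge\eta|U|$ whenever $|U|\le n/2$; see~\cite{HLW}. Fix an integer $\nu\ge\max\{\Delta^2+1,1+2/\eta\}$. Greedily choose $\lfloor n/\nu\rfloor$ sensors with disjoint sets $N[a]$. Enlarge these sets to disjoint cells of size $\nu$, and add the missing edges of a cycle through each cell. The degree grows by at most two and no boundary shrinks. By~\eqref{eq:cell}, $\Iso(0)>n/2$.

(iii) A nonempty $U$ is overdetermined only if $p>n-|U|$.

In each case Theorem~\ref{thm:iso}(i) completes the proof.
\end{proof}

\subsection{Filters larger than the plant}
The order is not always comparable to a number of buses. A filter may have to store many measurements while it waits for the information needed to evaluate a nonlinearity.

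For $\ell\ge3$, take a path with buses $-\ell,\dots,\ell$, and attach $\ell$ branches $0\sim x_i\sim y_i$ to bus $0$. This is a tree with $n=4\ell+1$ buses. Put
\begin{equation}\label{eq:tree}
\Se=\{-\ell,\ell,y_1,\dots,y_\ell\},\qquad\Lo=\{1,y_1,\dots,y_\ell\}.
\end{equation}

\begin{Thm}[Quadratic order on trees]\label{thm:tree}
Under Assumptions~\ref{as:phi} and~\ref{as:par}, the tree~\eqref{eq:tree} satisfies
\[
(n-9)^2/8\ \le\ n_z^\star\ \le\ (4n+6)n.
\]
\end{Thm}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

Here $\Iso(\varepsilon)\le3\ell$ for $\varepsilon=1/(\ell+2)$. Hence the factor $1/\varepsilon$ in Theorem~\ref{thm:iso}(ii) is optimal up to a constant. The following table collects the bounds on the least order under both assumptions. Its first three rows assume $m\le p/4$.

\begin{center}
\begin{tabular}{lll}
\hline
Network & Linearized & Nonlinear\\
\hline
Planar, bounded degree & $O(n/p)$ & $O((n/p)^2)$\\
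Grids of Corollary~\ref{cor:lower}(i) & $O(n/p)$ & $\Theta(\min\{n,(n/p)^2\})$\\
Expanders of Corollary~\ref{cor:lower}(ii) & $O(1)$ & $\Theta(n)$\\
Trees~\eqref{eq:tree} & $O(n)$ & $\Theta(n^2)$\\
\hline
\end{tabular}
\end{center}

\subsection{Further discussions}

\subsubsection{Finitely many coefficients and approximate decoupling}
For filters with a nonzero linearization, the lower bounds hold on an open dense set of droop curves. They also limit how well a smaller filter can be decoupled.

\begin{Cor}[Unavoidable false residual]\label{cor:jet}
Fix all data of~\eqref{eq:swing} except the $\phi_i$, subject to Assumption~\ref{as:par}. Fix an integer $\kappa\le\Iso(0)$, or $\kappa<(n-9)^2/8$ for the tree~\eqref{eq:tree}. There are an integer $K$ and a nonzero polynomial $\Pi$ in the Taylor coefficients of degrees $2,\dots,K$ of the $\phi_i$ with the following property. Suppose that $\Pi\ne0$ at the given $\phi_i$, and take any filter of order at most $\kappa$ with $R(q)\ne0$. Then there are $k\le K$, $c>0$ and a load sequence $d$ such that the attack-free response from rest to the load $\epsilon d$ satisfies $|r[k]|\ge c\,\epsilon^K$ for all small $\epsilon>0$.
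\end{Cor}
\begin{proof}
See Appendix~\ref{app:jet}.
\end{proof}

This applies to almost all polynomial droop curves of degree $K$. The proof gives no estimate of $K$.

\subsubsection{Scope}
The upper bounds include the classical model with sinusoidal flows and exactly linear damping. The lower bounds do not cover that model, since they use the nonlinearity of the droop curves. They also do not cover nonsmooth or time-varying filters. Finally, the large orders are caused by partial measurement. If a load-free bus and all its neighbors are measured, then $\Iso(0)=1$ and a second-order observer of that bus is a residual generator. This agrees with the case study of~\cite{PPM}, in which the whole state is measured.

\section{Conclusion}

For a linear network with more sensors than unknown loads, a count of states, sensors and loads guarantees a detector of low order on every graph. For generic nonlinear swing networks, the least order of a smooth exactly decoupled detector depends on how large a region must be before its sensors outnumber its boundary. Low-order detection survives on planar networks of bounded degree with enough sensors. It fails on some expanders, and on some trees the detector needs quadratically many states. It remains open whether the lower bounds hold for sinusoidal flows with linear damping, and how the order depends on a fixed tolerance for false residuals.

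\appendix
\renewcommand{\thesection}{\Roman{section}}
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:imp}}\label{app:imp}
We first prove a lemma on linear superpositions. Its finiteness step is the standard comparison of good filtrations on a module of differential operators~\cite{Co}, which we include in full.

\begin{Lem}\label{lem:super}
Let $u,\mu_1,\dots,\mu_h\in\K$ be nonzero, and let $V_1,\dots,V_h$ be variations with $V_au\ne0$. Then only finitely many powers $u^l$ can be written as $\sum_a\mu_aG_a$ with $G_a\in\K$ and $V_aG_a=0$.
\end{Lem}
\begin{proof}
Let $\mathcal D$ be the ring of differential operators over $\K$ in the finitely many partial derivatives that occur in the $V_a$. Let $\mathcal D_j$ consist of the operators of order at most $j$. The associated graded ring is a commutative polynomial ring over $\K$. The operator $L_a=V_a-(V_a\mu_a)/\mu_a$ annihilates $\mu_aG$ whenever $V_aG=0$. Put $L=L_1\cdots L_h$.

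Consider the left module $\mathcal M=\bigoplus_a\mathcal D/\mathcal DL_a$ and its element $\mathbf 1=(1,\dots,1)$. Filter $\mathcal M$ by the images $\mathcal M_j$ of $(\mathcal D_j)^h$, with $\mathcal M_{-1}=0$. For $Q\in\mathcal D_j$, the operators $LQ$ and $Q(\prod_{b\ne a}L_b)L_a$ agree in order $j+h$. Therefore
\begin{equation}\label{eq:drop}
L\mathcal M_j\subseteq\mathcal M_{j+h-1}.
\end{equation}

The graded module of $\mathcal M$ is finitely generated. By Hilbert's basis theorem, so is the graded submodule defined by the filtration $\mathcal D\mathbf 1\cap\mathcal M_j$. Choose homogeneous generators of the latter, represented by elements $Q_b\mathbf 1$, and let $c$ bound the orders of the $Q_b$. From any element of $\mathcal D\mathbf 1\cap\mathcal M_j$ we can subtract a sum $\sum A_bQ_b\mathbf 1$ with $A_b\in\mathcal D_j$ so that the difference lies in $\mathcal M_{j-1}$. Induction on $j$ gives
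\begin{equation}\label{eq:AR}
\mathcal D\mathbf 1\cap\mathcal M_j\subseteq\mathcal D_{j+c}\mathbf 1.
\end{equation}

By~\eqref{eq:drop}, $L^{c+1}\mathbf 1\in\mathcal M_{(c+1)(h-1)}$. By~\eqref{eq:AR}, it equals $Q\mathbf 1$ for some $Q$ of order at most $(c+1)h-1$. The operator $P=L^{c+1}-Q$ lies in every $\mathcal DL_a$, so it annihilates every sum $\sum_a\mu_aG_a$ in the statement.

For an operator $A$ of order $j$, the expression $u^{-l}A(u^l)$ is a polynomial in $l$ over $\K$ of degree at most $j$. For $A=P$, the coefficient of $l^{(c+1)h}$ is $\prod_a(V_au/u)^{c+1}\ne0$. Hence $P(u^l)=0$ for only finitely many $l$.
\end{proof}

We now prove the theorem. If $u_i[0]=0$, there is nothing to prove. Otherwise choose $s<0$ with $\lambda_i[s]\ne0$, and put $u=u_i[s]$. This series is nonzero and has no constant term, so it depends on some variable $d_j[-N]$ with $-N<s$.

\emph{Step 1: differentiation with respect to a Taylor coefficient.}
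Fix $l\ge2$. By Assumption~\ref{as:phi}, partial differentiation with respect to the coefficient of degree $l$ of $\phi_i$ is a derivation of the field generated by all coefficients of the plant. In characteristic zero a derivation extends to every field extension~\cite[Ch.~VIII, \S5]{La}. Extend it to a derivation $\delta$ of $\R$, and let $\delta$ act on series coefficient by coefficient. We thereby avoid any assumption on how the filter depends on the plant. For a power series $G$ and a tuple $a$ of series without constant terms,
\[
\delta(G(a))=(\delta G)(a)+G'(a)\,\delta a,
\]
because each coefficient of $G(a)$ is an integer polynomial in finitely many coefficients of $G$ and $a$.

Let $\xi=(X,z)$. Let $\mathbf A[t]$ and $\mathbf C[t]$ be the Jacobians of $\xi[t+1]$ and $r[t]$ with respect to $\xi[t]$, evaluated on the formal trajectory. Applying $\delta$ to the dynamics and to $\rho(w[0])=0$ gives
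\[
\delta\xi[t+1]=\mathbf A[t]\,\delta\xi[t]+\begin{bmatrix}\beta_i\,u_i[t]^l\\(\delta g)(w[t])\end{bmatrix},\qquad
0=\mathbf C[0]\,\delta\xi[0]+(\delta\rho)(w[0]).
\]
Solving the recursion from time $-N$, we obtain
\begin{equation}\label{eq:linearized}
0=(\delta\rho)(w[0])+\sum_{t=-N}^{-1}\Big(\lambda_i[t]\,u_i[t]^l+\mu[t]\,(\delta g)(w[t])\Big)+\Gamma\,\delta\xi[-N].
\end{equation}
The row vectors $\mu[t]$ and $\Gamma$ are formed from the Jacobians and do not depend on $l$. The coefficient of $u_i[t]^l$ is $\lambda_i[t]$ because this term enters exactly as $v_i[t]$ does.

\emph{Step 2: separation of the terms.}
Suppose that $\nabla u\notin\W[t]$ for all $-N\le t\le0$. For each term of~\eqref{eq:linearized} other than $\lambda_i[s]u^l$, we find a variation $V$, independent of $l$, with $Vu\ne0$ that annihilates the factor depending on $l$.
\begin{itemize}
\item For $(\delta g)(w[t])$ and $(\delta\rho)(w[0])$, the supposition gives $V$ with $Vu\ne0$ that annihilates the relevant $w[t]$. The chain rule does the rest.
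\item For $u_i[t]^l$ with $t\ne s$, the latest disturbances on which $u_i[t]$ and $u_i[s]$ depend have different times. Their gradients are therefore not proportional, and there is $V$ with $Vu_i[t]=0$ and $Vu\ne0$.
\item The series $\delta\xi[-N]$ involve only disturbances before time $-N$, so $V=\partial/\partial d_j[-N]$ serves.
\end{itemize}
Divide~\eqref{eq:linearized} by $\lambda_i[s]$, write the vector products entrywise, and omit terms with zero multipliers. Every $u^l$ with $l\ge2$ then has the form in Lemma~\ref{lem:super}, with the same $\mu_a$ and $V_a$. This is a contradiction. Hence $\nabla u_i[s]\in\W[t]$ for some $t$, and shift invariance proves the theorem with $\tau_i=t-s$. \qed

\subsection{Rank properties of the network}\label{app:rank}
Part (a) below is also a consequence of the all minors matrix tree theorem~\cite{Ch}.

\begin{Lem}\label{lem:rank}
Let Assumption~\ref{as:par} hold, and let $U\subseteq\B$ and $J\subsetneq\B$.
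\begin{itemize}
\item[(a)] If there is a bijection $\pi:J\to U$ with $\pi(j)\in N[j]$, then $\det H(1)_{U,J}\ne0$.
\item[(b)] If $|U\cap N[J']|>|J'|$ for every nonempty $J'\subseteq J$, then $H(q)_{U,J}$ has full column rank for every $q\in\mathbb C$.
\item[(c)] The linearized network is controllable from the loads.
\end{itemize}
\end{Lem}
\begin{proof}
(a) Since $H(1)=\Lambda$, it suffices to find one choice of weights for which the minor is nonzero. Iterating $\pi$ from the buses of $J\setminus U$ gives disjoint paths that end at the buses of $U\setminus J$. Regard each bus outside $U\cup J$ as a further path. There is at least one path because $J\ne\B$. By connectivity, the paths extend to a spanning forest with one path in each tree. Each tree has exactly one bus outside $U$ and exactly one outside $J$.

Give weight one to the forest and zero to the other lines. Let $\chi$ be supported on $J$ with $(\Lambda\chi)_U=0$. The entries of $\Lambda\chi$ sum to zero on each tree, so $\Lambda\chi=0$. Thus $\chi$ is constant on each tree. It vanishes at the bus outside $J$, so $\chi=0$.

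(b) For $q=1$, use Hall's marriage theorem and (a). Let $q\ne1$, and suppose that $\chi$ is a null vector with support $J'\neq\emptyset$, scaled so that one entry is $1$. A row $i\in U\cap\partial J'$ reads $\sum_{j\in J',\,j\sim i}b_{ij}\chi_j=0$ and can be solved for one $b_{ij}$. Different such rows involve disjoint sets of lines. A row $i\in U\cap J'$ can then be solved for $D_i$. Hence at least $|J'|+1$ parameters are rational functions of the remaining parameters, of $q$, and of the other $|J'|-1$ nonzero entries of $\chi$. The transcendence degree of the parameters is then smaller than their number, contrary to Assumption~\ref{as:par}.

(c) Let $(\alpha,\gamma)$ be a left eigenvector of the state matrix in the coordinates $(\theta,\omega)$, with eigenvalue $q$, that annihilates the input matrix. Put $\chi_i=\gamma_i/M_i$. Then $\chi$ vanishes on $\Lo$, $\alpha_i=(M_i(q-1)+D_i)\chi_i$, and $H(q)\chi=0$. By connectivity, (b) applies with $U=\B$ and $J=\B\setminus\Lo$. So $\chi=0$ and the eigenvector vanishes. The Hautus test gives controllability.
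\end{proof}

\subsection{Proof of Theorem~\ref{thm:iso}(i)}\label{app:lower}
A residual may react to attacks only at higher order. We first remove this degeneracy without changing the state equation of the filter.

\begin{Lem}\label{lem:reduce}
For every residual generator $(g,\rho)$ there are a formal series $\tilde\rho$ and a sensor $a$ with $\tilde\rho(w[0])=0$ and $(\partial\tilde\rho/\partial Y_a)(w[0])\ne0$.
\end{Lem}
\begin{proof}
Let $\mathcal I$ be the ideal of all $F\in\R[[z,Y]]$ with $F(w[0])=0$. If the claim fails, $\mathcal I$ is closed under all $\partial/\partial Y_a$. Write $F\in\mathcal I$ as $\sum_\alpha F_\alpha(z)Y^\alpha$. Taylor's formula gives
\[
\alpha!\,F_\alpha(z)=\sum_\gamma\frac{(-Y)^\gamma}{\gamma!}\,\partial_Y^{\alpha+\gamma}F(z,Y),
\]
so $F_\alpha(z[0])=0$. In particular $F_\alpha(0)=0$. Shifting time gives $F_\alpha(z[1])=0$, that is, $F_\alpha\circ g\in\mathcal I$.

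Now run the filter from $\hat z[0]=0$ with free inputs $\hat Y$. We claim that $F(\hat z[k],\hat Y[k])=0$ for all $F\in\mathcal I$ and $k\ge0$. For $k=0$ this follows from $F_\alpha(0)=0$. If it holds for $k$, then $F_\alpha(\hat z[k+1])=(F_\alpha\circ g)(\hat z[k],\hat Y[k])=0$, so it holds for $k+1$. Taking $F=\rho$ contradicts nontriviality.
\end{proof}

Replace $\rho$ by $\tilde\rho$, and let $U$ be the set of buses $i$ for which the resulting formal filter monitors $\phi_i$.

\begin{Lem}\label{lem:support}
The set $U$ is disjoint from $\Lo$ and contains an overdetermined set.
\end{Lem}
\begin{proof}
With the fictitious inputs, the model reads $E_i[t]+v_i[t]=d_i[t]$. For $i\in\Lo$ we obtain $\lambda_i[t]=-\partial r[0]/\partial d_i[t]=0$.

To first order, the inputs $v_i[t]=-\partial E_i[t]/\partial\theta_j[t']$ change the sample $\theta_j[t']$ by one and leave all other angles unchanged. The filter does not see this change if $j\notin\Se$. Hence
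\begin{equation}\label{eq:adjoint}
\sum_{i,t}\lambda_i[t]\,\frac{\partial E_i[t]}{\partial\theta_j[t']}=0\qquad(j\notin\Se,\ t'\in\mathbb Z).
\end{equation}
For $j=a$ and $t'=0$ the same sum equals $-(\partial\tilde\rho/\partial Y_a)(w[0])\ne0$. So $U$ is nonempty.

Choose a monomial of least degree among those that occur in the $\lambda_i[t]$, and let $\bar\lambda_i[t]\in\R$ be its coefficient in $\lambda_i[t]$. In the coefficient of this monomial in~\eqref{eq:adjoint}, only the constant terms of the derivatives of $E_i[t]$ contribute. The row vector with entries $\sum_{t<0}\bar\lambda_i[t]q^t$ is therefore a nonzero left null vector of $H(q)_{U,\B\setminus\Se}$ over the field of formal Laurent series in $q^{-1}$.

If no subset of $U$ were overdetermined, then~\eqref{eq:surplus} and Hall's theorem would match each $i\in U$ to a different bus of $N[i]\setminus\Se$. By Lemma~\ref{lem:rank}(a), the matrix $H(q)_{U,\B\setminus\Se}$ would have a nonzero minor of size $|U|$. This contradicts the existence of the null vector.
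\end{proof}

By Theorem~\ref{thm:imp}, the space $\W[0]$ contains
\begin{equation}\label{eq:grads}
\nabla\theta_a[0]\quad(a\in\Se),\qquad\nabla\omega_i[-\tau_i]\quad(i\in U).
\end{equation}
We show that these gradients are independent over $\K$. A minor with a nonzero constant term is nonzero, so it suffices to show that the linear parts of the signals are independent.

Choose $N\ge0$ with $N\ge\tau_i$ for all $i\in U$. By Lemma~\ref{lem:rank}(c), loads before time $-N$ can produce any linearized state $X[-N]$. If the later loads vanish, the signals in~\eqref{eq:grads} are linear functions of $X[-N]$. Their coefficients are integer polynomials in $1/M_i$, $D_i$ and $b_{ij}$. At $M_i=1$ and $D_i=b_{ij}=0$, these functions are $\theta_a+N\omega_a$ and $\omega_i$, which are independent. By Assumption~\ref{as:par}, they are independent for the actual parameters too.

Thus $\dim\W[0]\ge p+|U|$. On the other hand, differentiating $\tilde\rho(w[0])=0$ gives a nontrivial linear relation among the $n_z+p$ gradients that span $\W[0]$. Therefore $n_z\ge|U|+1\ge\Iso(0)+1$. \qed

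\subsection{Proof of Theorem~\ref{thm:iso}(ii)}\label{app:upper}
We evaluate each equation with its own delay, as with the offsets in the structural analysis of differential-algebraic equations~\cite{Pr}. The surplus of sensors bounds the delays, and a matching bounds the storage.

Let $U_0$ attain $\Iso(\varepsilon)$. Put
\[
p_0=|\Se\cap N[U_0]|,\qquad\sigma=p_0-|\partial U_0|,\qquad T=\big\lfloor2|U_0\setminus\Se|/\sigma\big\rfloor+1.
\]
Then $p_0/\sigma\le1+1/\varepsilon$ and $1\le\sigma\le|U_0\cap\Se|$.

\emph{Step 1: a schedule.}
The $T|U_0|$ equations $E_i[t]=0$ with $i\in U_0$ and $0\le t<T$ involve $T|N[U_0]\setminus\Se|+2|U_0\setminus\Se|$ unmeasured samples. By~\eqref{eq:surplus}, there are more equations than such samples. Let $\mathcal E$ be an inclusion-minimal subset of the equations that outnumbers its unmeasured samples. By minimality and Hall's theorem, after deleting any one equation from $\mathcal E$, the others can be matched bijectively to the unmeasured samples of $\mathcal E$.

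Let $U\subseteq U_0$ be the set of buses with an equation in $\mathcal E$, and let $E_i[t_i]$ be the latest equation of bus $i$. Put $J=N[U]\setminus\Se$. For $j\in J$, let $\theta_j[s_j]$ be the latest sample of $\theta_j$ that occurs in $\mathcal E$. Thus $s_j\ge t_j+2$ if $j\in U$, and $s_j\ge t_i$ if $j\sim i\in U$. The sample $\theta_j[s_j]$ cannot occur in $E_i[t]$ with $t<t_i$, since a later sample would then occur in $E_i[t_i]$.

Deleting $E_{i_0}[t_{i_0}]$, for any $i_0\in U$, therefore gives an injection $\pi:J\to U\setminus\{i_0\}$ with $\pi(j)\in N[j]$ and
\begin{equation}\label{eq:tight}
s_j=t_j+2\ \text{ if }\pi(j)=j,\qquad s_j=t_{\pi(j)}\ \text{ otherwise}.
\end{equation}
In particular $|J|<|U|$. For a nonempty $J'\subseteq J$, choosing $i_0\in U\cap N[J']$ shows that $|U\cap N[J']|>|J'|$. So Lemma~\ref{lem:rank}(b) applies to $(U,J)$. From now on, fix one injection $\pi$.

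\emph{Step 2: the filter.}
Use a moving window with positions $0,\dots,T+1$, where position $T+1$ is the current time. In this step, brackets refer to positions. The state of the filter consists of
\begin{itemize}
\item the measurements of the sensors in $N[U]$ at positions $0,\dots,T$;
\item estimates $\hat\theta_j[l]$ for $j\in J$ and $0\le l<s_j$, omitting those with $j\in U$ and $2\le l\le t_j+1$.
\end{itemize}
On receiving the current measurement, the filter performs three operations.
\begin{enumerate}
\item It computes the omitted values $\hat\theta_j[l]$ from $E_j[l-2]=0$, in increasing order of $l$. This is explicit because $M_j\ne0$. The other samples in that equation are available because $l-2<t_j\le s_{j'}$ for every unmeasured neighbor $j'$.
\item It solves the equations $E_i[t_i]=0$, $i\in\pi(J)$, for the values $\hat\theta_j[s_j]$, $j\in J$.
\item It outputs the vector $\varrho=(E_i[t_i])_{i\in U\setminus\pi(J)}$, moves the window by one position, and retains the entries that belong to the state.
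\end{enumerate}

Consider the Jacobian of the second operation at the origin. Its $(i,j)$ entry is $M_j$ if $i=j$ and $s_j=t_j+2$. It is $-b_{ij}$ if $i\sim j$ and $s_j=t_i$, and it is zero otherwise. A weight $b_{ij}$ cannot occur twice, since this would give both $t_i\ge t_j+2$ and $t_j\ge t_i+2$. The nonzero entries are thus distinct parameters up to sign, and by~\eqref{eq:tight} the determinant has a nonzero term. It is nonzero by Assumption~\ref{as:par}. The implicit function theorem makes the second operation smooth, with a locally unique solution.

Extend an attack-free trajectory from rest by zero to negative times. It satisfies the equations of $U$ at all times, because $U\cap\Lo=\emptyset$. By induction, the window contains the true samples for as long as the trajectory stays in a fixed neighborhood of the origin. Hence $\varrho=0$, and the filter is decoupled.

\emph{Step 3: the order.}
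By~\eqref{eq:tight}, the number of stored estimates is
\[
\sum_{j\in J}s_j-\sum_{j\in U\setminus\Se}t_j\ \le\ 2|U\setminus\Se|+\sum_{i\in U\cap\Se}t_i\ \le\ 2|U_0\setminus\Se|+(T-1)p_0.
\]
At most $(T+1)p_0$ measurements are stored. Consequently
\[
n_z\le2|U_0\setminus\Se|+2Tp_0\le\Big(2+\frac{4p_0}{\sigma}\Big)|U_0\setminus\Se|+\frac{2p_0}{\sigma}|U_0\cap\Se|\le\Big(6+\frac4\varepsilon\Big)|U_0|.
\]

\emph{Step 4: stability.}
If $\varrho=0$ at some time, then $E_j[t]=0$ holds in the window for all $j\in U\setminus\Se$ and $0\le t\le t_j$. The values recomputed at the next time are then exactly the discarded ones. So along any run with $\varrho\equiv0$, successive windows fit together into sequences $\hat\theta_j$ that satisfy the scheduled equations of all buses in $U$. The same is true for the linearized filter.

Let $z_0$ be an unobservable eigenvector of the linearized filter with output $\varrho$, and suppose that its eigenvalue $q$ is nonzero. Consider the run $z[k]=q^kz_0$ with $Y=0$. The stored measurements vanish after $T+1$ steps, and hence vanish throughout. The estimates have the form $\hat\theta_j[t]=\chi_jq^t$ with $H(q)_{U,J}\chi=0$. Lemma~\ref{lem:rank}(b) gives $\chi=0$, so $z_0=0$, a contradiction. The linearized filter is therefore detectable. Adding a suitable term $G\varrho$ to the state update makes its linearization asymptotically stable. This affects neither the order nor the runs with $\varrho\equiv0$.

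\emph{Step 5: sensitivity.}
Suppose that the linearized $\varrho$ vanishes for every input $Y$ applied from rest. Each such input then gives sequences $\hat\theta$, zero in the remote past, with $H(q)_{U,J}\hat\theta+H(q)_{U,\Se}Y=0$. Taking unit pulses for $Y$ shows that $H(q)_{U,\B}$ has rank at most $|J|<|U|$ over the Laurent series in $q^{-1}$. This is impossible, because the leading coefficient of $H(q)$ is invertible. Hence some entry of $\varrho$ has a nonzero linearized transfer function. We take this entry as $r$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
Since $p=m+1$, the upper bound is Remark~\ref{rem:worst}. For the lower bound, take a residual generator and modify its output by Lemma~\ref{lem:reduce}.

\emph{Step 1: every $x_i$ is monitored.}
Fix $i$. Map the path bus $j$ to $j+1$ if $j<0$, and to $j-1$ if $j\ge2$. Map bus $0$ to $x_i$, and each $x_{i'}$ with $i'\ne i$ to itself. This sends the buses of $\B\setminus(\Lo\cup\{x_i\})$ to distinct unmeasured buses in their closed neighborhoods. By~\eqref{eq:surplus}, every load-free overdetermined set contains $x_i$. Lemma~\ref{lem:support} and Theorem~\ref{thm:imp} give integers $\tau_i$ with
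\begin{equation}\label{eq:treeW}
\nabla\omega_{x_i}[k-\tau_i]\in\W[k]\qquad\text{for all }k.
\end{equation}

For a variation $V$, write $\dot a=Va$. The sequence $\dot\theta$ solves~\eqref{eq:swing} linearized along the formal trajectory. By choosing $\dot d$, we can prescribe $\dot\theta$ on the load buses up to any given time, as any sequence that is zero in the remote past. A change of angle reaches a load-free neighbor after exactly two samples. Its coefficient is nonzero, since it has constant term $b_{ij}/M_i$.

\emph{Step 2: the delays are long.}
Prescribe $\dot\theta=0$ on all leaves $y_j$, and a unit pulse on bus $1$ at time $t_0=-\tau_i-3$. The pulse first reaches $x_i$ at time $t_0+4$, so $\dot\omega_{x_i}[-\tau_i]\ne0$. It reaches no sensor before time $t_0+2(\ell-1)$. If that time were positive, we would have $\dot w[0]=0$, contrary to~\eqref{eq:treeW}. Hence $\tau_i\ge2\ell-5$.

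\emph{Step 3: the measurements must be stored.}
Let $T=2\ell-4$. Prescribe $\dot\theta_1=0$, and let $\dot\theta_{y_i}$ be arbitrary on the interval $[-\tau_i-1,\,-\tau_i+T-2]$ and zero elsewhere. These choices form a space of dimension $\ell T$ over $\K$. By Step 2, all the intervals end before time $0$.

For a nonzero choice, let $\dot\theta_{y_i}[t]$ be an earliest nonzero sample. Then $\dot\omega_{x_i}[t+1]\ne0$, and $t+1=k-\tau_i$ for some $0\le k<T$. By~\eqref{eq:treeW}, $\dot w[k]\ne0$. Now $\dot w[k]$ is a linear function of $\dot z[0]$ and $\dot Y[0],\dots,\dot Y[k]$, and the leaf measurements have zero variation at these times. The linear map that sends a choice to
\[
\big(\dot z[0],\ \dot\theta_{-\ell}[0],\dots,\dot\theta_{-\ell}[T-1],\ \dot\theta_{\ell}[0],\dots,\dot\theta_{\ell}[T-1]\big)
\]
is therefore injective. Hence $\ell T\le n_z+2T$, which gives $n_z\ge2(\ell-2)^2=(n-9)^2/8$. \qed

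\subsection{Proof of Corollary~\ref{cor:jet}}\label{app:jet}
The proofs of the lower bounds use only formal series and ranks. They remain valid when the coefficients of the $\phi_i$ and of the filter lie in any field extension of $\mathbb F_0$.

By adding idle states, we may take the order to be exactly $\kappa$. Regard the Taylor coefficients $\varphi$ of the $\phi_i$ and $\gamma$ of the filter as indeterminates. Each Taylor coefficient of each attack-free response $r[k]$ is a polynomial in $\mathbb F_0[\varphi,\gamma]$. Let $h_1,\dots,h_e\in\mathbb Z[\gamma]$ be the entries of the first $\kappa+1$ Markov parameters of the linearized filter, including the feedthrough. Then $R(q)\ne0$ if and only if some $h_j\ne0$.

With new indeterminates $\eta_j$, consider the ideal of $\mathbb F_0(\varphi)[\gamma,\eta]$ generated by $1-\sum_j\eta_jh_j$ and all Taylor coefficients of all $r[k]$. Suppose that it is proper. The quotient by a maximal ideal containing it is a field extension of $\mathbb F_0(\varphi)$. Over this field we obtain a formal residual generator of order $\kappa$ for a plant that satisfies both assumptions. This contradicts Theorem~\ref{thm:iso}(i), or Theorem~\ref{thm:tree} for the tree.

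Hence $1$ is a finite combination of the generators. Clearing denominators expresses a nonzero $\Pi\in\mathbb F_0[\varphi]$ as such a combination with coefficients in $\mathbb F_0[\varphi,\gamma,\eta]$. Let $K$ bound all times and Taylor degrees that occur in it.

Evaluate this identity at real droop curves with $\Pi\ne0$ and at a real filter with $R(q)\ne0$, choosing $\eta$ so that $\sum_j\eta_jh_j=1$. Then some $r[k]$ with $k\le K$ has a nonzero Taylor coefficient of degree at most $K$. Choose $d$ at which the lowest nonzero homogeneous part of $r[k]$ does not vanish. Taylor's theorem gives the claim. \qed

\end{document}
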